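# On the Price of Social Network Anonymity: Polynomial-Time Quantification, Attack, and Defense for Sampled Sparse Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data owner may edit $t$ edges of a social network before publishing it under pseudonyms. An attacker then names $K$ candidates for each user. We quantify how many users are found when both sides play optimally. Our main theorem covers every network model with independent edges whose probabilities are bounded away from one, including a random edge sample of an arbitrary graph. For bounded-degree networks from such a model, we show that one polynomial-size linear program determines the answer with high probability, up to constant factors in $t$ and $K$ and an arbitrarily small fraction of the users. This holds simultaneously for all budgets, including sublinear ones, and for all list sizes up to a constant fraction of the number $n$ of users. The program yields a seedless attack and an anonymizer, both running in polynomial time and optimal in this sense on the given network. The anonymizer preserves the unlabeled graph exactly. Its guarantee holds against unbounded attackers who know the network and hold a small constant times $n/\log n$ random seeds. For unbounded degrees, the budget incurs an additive term counting the edges at high-degree users. As applications, we characterize the subgraph-closed bounded-degree classes that can be anonymized with $o(n)$ edits, and show that anonymizing a lightly sampled square lattice costs $\Theta(n/\sqrt{\log n})$ edits. The constants are large, and the results are theoretical.**

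## I. Introduction

Social networks published under pseudonyms can often be de-anonymized from their structure [2]. Ji, Li, Gong, Mittal, and Beyah [1] asked how many users are at risk in a network that follows an arbitrary model. They wanted a quantity that an owner could evaluate before publication. They also left open the design of an efficient attack with a proven guarantee, and of an anonymizer that preserves utility.

These problems are linked. A risk estimate is tight only if some attack reaches it and some defense prevents every attack from exceeding it. We therefore treat the three together, measuring utility by the number of edited edges.

**Contributions:** Our results are as follows.

(i) For every graph, we reduce the contest between owner and attacker to a game on approximate automorphisms, losing a factor of four in the budget (Theorem 1). This step is elementary and gives no efficient algorithm.

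(ii) Our main result (Theorem 2) concerns models with independent edges and probabilities bounded away from one. On bounded-degree networks from these models, we compute the risk in polynomial time and match it with an efficient seedless attack and an efficient anonymizer. The losses are constant factors in budget and list size, and any fixed fraction of the users. Within these losses, an attacker gains nothing from unlimited computation, exact knowledge of the network, or $o(n/\log n)$ random seeds. Edges at high-degree users enter as an additive budget term.

(iii) The proof rests on a rigidity theorem that is uniform over these models (Theorem 3). Among low-degree users, no connected region of more than logarithmic size has a disjoint copy with the same surroundings. No expansion, homogeneity, or minimum degree is assumed.

(iv) We relate the risk to the cost of cutting the network into small pieces (Theorem 4), and derive the two applications stated in the abstract.

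## II. Related Work

### A. Anonymization

Many defenses enforce a syntactic condition, such as repeated degrees [3], automorphisms [4], or isomorphic components [5]. Feder, Nabar, and Terzi [6] approximate the number of edge additions needed for a common-neighbor condition. Our benchmark is instead the best randomized anonymizer against the best attack. The idea of keeping the graph and hiding the assignment of users to nodes appears in Cormode et al. [7].

### B. Structure based De-anonymization

For correlated Erdős–Rényi graphs, efficient seedless matching is known above a constant correlation [8], [9]. The closest result for general models is by Ding, Fei, and Wang [10]. They allow arbitrary edge probabilities bounded away from one, as we do. They obtain exact recovery under random noise of rate $O(\log^{-2}n)$ when all expected degrees are $\Omega(\log^2 n)$.

Ameen and Hajek [11] study the information limits of matching with corrupted nodes. Li [12] gives an efficient algorithm for Gaussian matrices with corruptions confined to a principal minor of size $n/\mathrm{polylog}\,n$. Worst-case robust isomorphism is hard under Feige's R3XOR hypothesis [13]. Smoothed analysis of exact isomorphism is developed in [14].

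### C. Quantification of De-anonymizability

Pedarsani and Grossglauser [15] introduced the edge-sampling analysis, and Vassaux [16] studies recovery limits in sparse inhomogeneous models. The conditions of [1] use degrees and densities, which cannot suffice for every graph. For example, two disjoint equal cliques with a constant fraction of seeds satisfy the hypothesis of [1, Theorem 7], although the non-seed users of each clique are interchangeable.

We use several earlier ideas. Our program is a form of the Sherali–Adams hierarchy [17] restricted to connected sets. Choosing a maximally spread solution comes from list-decodable estimation [18]. Distinguishing vertices by counts on spheres appears in [19], [20]. Describing a graph by its repeated small pieces is central to [5], [21].

In summary, we know of no earlier published result giving an efficient attack and an efficient defense that are near-optimal on the individual network, at every budget, for this class of models.

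## III. System Model, Assumption, and Definition

**Data Model.** The network $G$ has user set $[n]$. Let $\mathrm{ed}(G,H)$ count the edges lying in exactly one of $G$ and $H$. An *anonymizer with budget $t$* chooses a random graph $G^a$ with $\mathrm{ed}(G,G^a)\le t$. It publishes $\pi(G^a)$ for an independent uniform permutation $\pi$. It is a *relabeling anonymizer* if $G^a$ is always isomorphic to $G$. An auxiliary graph $G^u$ is any graph with $\mathrm{ed}(G,G^u)\le t$.

**De-anonymization.** An attack outputs a list of pseudonyms for each user. User $u$ is *located* if its list contains $\pi(u)$. The seeds are an independent uniformly random set of $\Lambda$ users whose pseudonyms are revealed.

An *informed attack* sees the publication and the seeds, knows $G$ and the anonymizer's strategy, and has unlimited time. For lists of size at most $K$, define
$$D_G(K,t,\Lambda)=\min_{\text{anonymizers of budget }t}\ \max_{\text{informed attacks}}\ \mathbb E[\text{number of located users}].$$

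**Network Model.** A model is *$\delta$-uncertain* if its edges are independent with arbitrary probabilities at most $1-\delta$, or if it is a mixture of such models. Any graph distribution becomes $\delta$-uncertain when each edge is independently omitted with probability $\delta$. Our algorithms do not know the edge probabilities. "A.a.s." means with probability tending to one, uniformly over these models.

**Truncation.** Fix an integer $\Delta\ge2$. A vertex is *low* if its degree is at most $\Delta$, and a *hub* otherwise. Let $h(G)$ count the edges incident to hubs. The graph $G^\circ$ is obtained by deleting those edges, labeling each low vertex by its degree in $G$, and labeling every hub $\Delta+1$.

Unless stated otherwise, distances are measured in $G^\circ$. A ball of radius $r$ has at most $b(r)=(\Delta+1)^r$ vertices. We write $\log$ for the logarithm to base two.

## IV. Quantification without Computational Limits

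Consider the following finite zero-sum game. The owner picks a permutation $\sigma$ with $\mathrm{ed}(G,\sigma(G))\le t$. The attacker learns $\sigma$ on $\Lambda$ random users and lists $K$ candidates for each $\sigma(u)$. The payoff is the number of correct lists. Let $W_G(K,t,\Lambda)$ be its value.

**Theorem 1.** *For every $G,K,t,\Lambda$:*

*(i) An attack seeing only $G^u$, $\pi(G^a)$, the seeds, and the parameters locates at least $W_G(K,4t,\Lambda)$ users in expectation with lists of size $K$, whenever $G^a$ and $G^u$ are within $t$ edits of $G$.*

*(ii) A relabeling anonymizer with budget $4t$ holds every informed attack with lists of size $K$ to that expected number.*

All proofs are in the Appendix. Theorem 1 shows that approximate symmetry governs anonymity. However, its game has up to $n!$ strategies for the owner.

## V. Quantification in Polynomial Time

### A. Main Result

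**Theorem 2.** *Fix $\delta,\eta\in(0,1)$ and $\Delta\ge2$. There are a constant $C$ and a polynomial-time computable quantity $Q_G(K,t)$ with the following properties.*

*(i) Attack. For every graph $G$ and all $G^a,G^u$ within $t$ edits of $G$, a deterministic polynomial-time algorithm given $(G^u,\pi(G^a),K,t)$ locates at least $Q_G(K,t)$ users with lists of size at most $CK$.*

*(ii) Defense. If $G$ comes from a $\delta$-uncertain model, then a.a.s. the following holds for all $t\ge0$ and $1\le K\le n/C$. A relabeling anonymizer with budget $Ct+2h(G)$, running in expected polynomial time, holds every informed attack with lists of size $K$ and $\Lambda\le n/(C\log n)$ seeds to at most $Q_G(K,t)+\eta n$ located users in expectation.*

*Consequently, under the conditions of (ii),*
$$D_G\bigl(K,\,Ct+2h(G),\,\Lambda\bigr)-\eta n\ \le\ Q_G(K,t)\ \le\ D_G(CK,t,0).$$

If $G$ has maximum degree at most $\Delta$, then $h(G)=0$. If the empirical degree distributions are uniformly integrable, then $\Delta$ can be chosen so that $h(G)\le\eta n$.

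### B. Rigidity of Uncertain Networks

Fix a radius $\rho\ge2$. For a graph $A$, let $N_A(S)$ be the set of vertices within distance $\rho$ of $S$ in $A^\circ$.

A *patch from $A$ to $B$* is a pair $(S,\varphi)$, where $S$ is nonempty and connected in $A^\circ$, and
$$\varphi:A^\circ[N_A(S)]\longrightarrow B^\circ[N_B(\varphi(S))]$$
is a label-preserving isomorphism. Its *size* is $|S|$. A patch restricts to a patch on every nonempty connected subset of $S$.

A patch from $G$ to itself is *split* if $\mathrm{dist}(S,\varphi(S))>2\rho$. Its domain and range are then disjoint.

**Theorem 3.** *Given $\delta,\Delta$ and $\varepsilon>0$, there are constants $\rho,R$ and an integer $L=O(\log n)$ with the following property. Call $u$* regular *if every patch from $G$ to itself with $u\in S$ and $\mathrm{dist}(u,\varphi(u))>R$ is split and has size less than $L$. In a $\delta$-uncertain model, a.a.s. all but $\varepsilon n$ users are regular.*

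A direct union bound over maps fails, because the choices per vertex can outweigh the randomness per vertex. We instead explore patches in cells of about $\rho$ vertices. Specifying a pair of cells costs $O(\log\rho)$ bits, whereas their breadth-first statistics agree with probability $\exp(-\Omega(\log^2\rho))$.

### C. The Linear Program

Choose $\varepsilon\le\eta/10$ with $1/\varepsilon$ an integer, and take $\rho,R,L$ from Theorem 3. Set
$$T=\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil,\qquad k_0=\frac{(T+b(R))K}{\varepsilon},\qquad k=\frac{k_0}{\varepsilon},$$
$$\beta=12(\Delta+1)(3\Delta+1)\,b(\rho)\,t.$$

Let $\partial S$ be the set of neighbors of $S$ in $A^\circ$ that lie outside $S$. The program $\mathrm{LP}(A,B,\theta)$ has a variable $z(S,\varphi,X)\ge0$ for each patch of size at most $L$ and each $X\subseteq\partial S$. Informally, it is the probability that $S$ is matched by $\varphi$ while $X$ is unmatched. Write
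$$x(u,a)=\sum_{\varphi:\,\varphi(u)=a}z(\{u\},\varphi,\emptyset).$$

There are three kinds of constraints. For $|S|<L$ and $v\in\partial S\setminus X$,
$$z(S,\varphi,X)=z(S,\varphi,X\cup\{v\})+\sum_{\varphi'\text{ extending }\varphi}z(S\cup\{v\},\varphi',X).\tag{1}$$
Next,
$$\text{every row and every column of }x\text{ sums to at most }1.\tag{2}$$
Finally, the *cost* is bounded:
$$n-\sum_{u,a}x(u,a)+\sum_{u,\varphi}\ \sum_{v\in\partial\{u\}}z(\{u\},\varphi,\{v\})\le\theta.\tag{3}$$
The objective is to minimize
$$\Phi(z)=\sum_{u,a}\bigl(x(u,a)-1/k\bigr)_+ .$$

We define **$Q_G(K,t)$ as the optimum of $\mathrm{LP}(G,G,\beta)$.**

A bounded-degree graph has $ne^{O(L)}$ connected sets of size at most $L$. Each has $ne^{O(L)}$ patches and $e^{O(L)}$ boundary subsets, all enumerable by search. Since $L=O(\log n)$, the program is solvable in polynomial time.

For a feasible solution of $\mathrm{LP}(G,G,\beta)$, give each patch of size less than $L$ the *weight* $w(S,\varphi)=z(S,\varphi,\partial S)$. Larger patches have weight zero. Let $e(S)$ count the edges of $G^\circ$ leaving $S$.

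**Lemma 1.** *(a) The patches with $u\in S$ and $\varphi(u)=a$ have total weight at most $x(u,a)$. Equality holds if none of them has size $L$.*

*(b) $\sum w(S,\varphi)|S|\le n$ and $\sum w(S,\varphi)e(S)\le\beta$.*

### D. The Attack and the Anonymizer

**Attack.** Solve $\mathrm{LP}(G^u,\pi(G^a),\beta/3)$. For each $u$, output $\{a:x(u,a)\ge1/(2k)\}$.

**Anonymizer.** The output is $G^a=\sigma^{-1}(G)$. If $\beta>\varepsilon n$, choose $\sigma$ uniformly. Otherwise:

1. Solve $\mathrm{LP}(G,G,\beta)$, and place each user at its own vertex.
2. Perform $Tn$ independent steps. In each step, select the split patch $(S,\varphi)$ with probability $w(S,\varphi)/n$, and do nothing with the remaining probability. For every $v$ in the selected set, exchange the users at $v$ and $\varphi(v)$.
3. Let $\sigma(u)$ be the final position of $u$. If $\mathrm{ed}(G^\circ,\sigma(G^\circ))>4T\beta/\varepsilon$, replace $\sigma$ by the identity.

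## VI. Evaluation on Network Families

Let $P_G(t,\ell)$ be the least possible number of users in components of size greater than $\ell$ after deleting at most $t$ edges from $G^\circ$.

**Theorem 4.** *(i) In the setting of Theorem 2, with $C$ large enough and $G$ from a $\delta$-uncertain model, a.a.s. for all $K\ge1$ and $t\ge0$,*
$$Q_G(K,t)\ge P_G(Ct,C\log n)-\eta n.$$
*(ii) For every graph $G$, every $t$, and $\Lambda\le n/\log n$,*
$$D_G\bigl(\sqrt n,\,t+h(G),\,\Lambda\bigr)\le P_G\Bigl(t,\frac{\log n}{5\Delta\log\log n}\Bigr)+o(n).$$

Call a graph class *breakable* if its $n$-vertex members can be cut into components of size at most $\log n$ by deleting $o(n)$ edges.

**Corollary 1.** *Let $\mathcal C$ be a bounded-degree class closed under subgraphs.*

*(i) If $\mathcal C$ is breakable, then for some $t=o(n)$ its members satisfy $D_G(\sqrt n,t,n/\log n)=o(n)$.*

*(ii) Otherwise, there are $c>0$ and infinitely many members on which a polynomial-time seedless attack locates $cn$ users with constant-size lists, despite any $cn$ edits.*

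The next example uses the constant-factor dependence on the budget, since its critical budget is sublinear.

**Corollary 2.** *Delete each edge of the $\sqrt n\times\sqrt n$ grid independently with a fixed probability $\delta\in(0,10^{-4}]$. There are $c_1,c_2>0$ such that a.a.s. both statements hold.*

*(i) Despite any $c_1n/\sqrt{\log n}$ edits, a polynomial-time seedless attack locates $0.99n$ users with constant-size lists.*

*(ii) $D_G(\sqrt n,\,c_2n/\sqrt{\log n},\,n/\log n)=o(n)$.*

## VII. Discussion, Limitations, and Future Work

**Discussion.** The attack guarantee is deterministic, so a large $Q_G$ certifies vulnerability for any network. Randomness is needed only to show that the certificate is nearly tight. The anonymizer preserves every statistic of the unlabeled graph. Its utility cost lies entirely in which users are recorded as adjacent.

**Limitations.**

(i) The constant $C$ and the running-time exponent grow very quickly with $\Delta$ and $1/\delta$. We make no claim of practicality.

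(ii) The efficient attack produces lists. Even for $K=1$, it need not identify a user uniquely.

(iii) The uncertainty assumption concerns $G$ itself, whereas [1] samples only $G^a$ and $G^u$. Sampling those two graphs at rate $s$ corresponds here to about $(1-s)|E(G)|$ edits. Our attack treats them as adversarial, so its guarantee can be empty when $1-s$ is not small.

(iv) The defense in Theorem 2 is informative only when $h(G)$ is small, and it covers at most $n/(C\log n)$ random seeds.

**Future Work.** The main remaining questions are the true dependence of the approximation factor on the degree, and efficient quantification when more seeds are available.

## VIII. Conclusion

For bounded-degree networks from any $\delta$-uncertain model, one linear program quantifies de-anonymizability and supplies both an attack and a defense. All three are optimal on the given network up to constant factors in budget and list size, and an arbitrarily small fraction of the users.

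## References

[1] S. Ji, W. Li, N. Z. Gong, P. Mittal, and R. Beyah, *On Your Social Network De-anonymizablity: Quantification and Large Scale Evaluation with Seed Knowledge*, NDSS 2015.

[2] A. Narayanan and V. Shmatikov, *De-anonymizing Social Networks*, S&P 2009.

[3] K. Liu and E. Terzi, *Towards Identity Anonymization on Graphs*, SIGMOD 2008.

[4] L. Zou, L. Chen, and M. T. Özsu, *K-Automorphism: A General Framework for Privacy Preserving Network Publication*, VLDB 2009.

[5] J. Cheng, A. W.-C. Fu, and J. Liu, *K-Isomorphism: Privacy Preserving Network Publication against Structural Attacks*, SIGMOD 2010.

[6] T. Feder, S. U. Nabar, and E. Terzi, *Anonymizing Graphs*, arXiv:0810.5578.

[7] G. Cormode, D. Srivastava, T. Yu, and Q. Zhang, *Anonymizing Bipartite Graph Data using Safe Groupings*, VLDB 2008.

[8] C. Mao, Y. Wu, J. Xu, and S. H. Yu, *Random Graph Matching at Otter's Threshold via Counting Chandeliers*, STOC 2023.

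[9] L. Ganassali, L. Massoulié, and G. Semerjian, *Statistical Limits of Correlation Detection in Trees*, Annals of Applied Probability, 2024.

[10] J. Ding, Y. Fei, and Y. Wang, *Efficiently Matching Random Inhomogeneous Graphs via Degree Profiles*, arXiv:2310.10441.

[11] T. Ameen and B. Hajek, *Robust Graph Matching when Nodes are Corrupt*, ICML 2024.

[12] Z. Li, *Robust Random Graph Matching in Dense Graphs via an Approximate Message Passing Type Algorithm*, arXiv:2412.16457.

[13] R. O'Donnell, J. Wright, C. Wu, and Y. Zhou, *Hardness of Robust Graph Isomorphism, Lasserre Gaps, and Asymmetry of Random Graphs*, SODA 2014.

[14] M. Anastos, M. Kwan, and B. Moore, *Smoothed Analysis for Graph Isomorphism*, arXiv:2410.06095.

[15] P. Pedarsani and M. Grossglauser, *On the Privacy of Anonymized Networks*, KDD 2011.

[16] L. Vassaux, *Graph Alignment in Sparse Inhomogeneous Models via Self-overlap*, arXiv:2607.14948.

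[17] H. D. Sherali and W. P. Adams, *A Hierarchy of Relaxations between the Continuous and Convex Hull Representations for Zero-One Programming Problems*, SIAM Journal on Discrete Mathematics, 1990.

[18] S. Karmalkar, A. Klivans, and P. Kothari, *List-Decodable Linear Regression*, NeurIPS 2019.

[19] B. Bollobás, *Distinguishing Vertices of Random Graphs*, Annals of Discrete Mathematics, 1982.

[20] F. Lehner, *Random Colourings and Automorphism Breaking in Locally Finite Graphs*, Combinatorics, Probability and Computing, 2013.

[21] I. Newman and C. Sohler, *Every Property of Hyperfinite Graphs Is Testable*, SIAM Journal on Computing, 2013.

[22] B. A. Rogozin, *An Estimate for Concentration Functions*, Theory of Probability and Its Applications, 1961.

[23] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

## Appendix

***Proof of Theorem 1*:** (i) The attacker computes
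$$\Sigma=\{\sigma:\mathrm{ed}(\sigma(G^u),\pi(G^a))\le2t\},$$
which contains $\pi$. Every $\sigma\in\Sigma$ satisfies $\mathrm{ed}(\pi^{-1}\sigma(G),G)\le4t$. Thus, after renaming pseudonyms, the game with owner strategies $\Sigma$ is a restriction of the game defining $W_G(K,4t,\Lambda)$. Its value is at least as large. An optimal mixed attack achieves that value against every member of $\Sigma$.

(ii) Draw $\sigma$ from the owner's optimal mixed strategy and set $G^a=\sigma^{-1}(G)$. The publication is $\psi(G)$, where $\psi=\pi\sigma^{-1}$ is uniform and independent of $\sigma$. Revealing $\psi$ can only help the attacker, and it leaves exactly the stated game. □

We next prove two lemmas for Theorem 3. We use the Kolmogorov–Rogozin inequality [22]: for independent integer-valued variables $\xi_i$ and an absolute constant $A_0$,
$$\max_s\Pr\Bigl(\sum_i\xi_i=s\Bigr)\le A_0\Bigl(\sum_i\bigl(1-\max_s\Pr(\xi_i=s)\bigr)\Bigr)^{-1/2}.$$

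**Lemma 2.** *Let $\xi_i$ be independent integer-valued variables, and let $I_i\subseteq\mathbb Z$ satisfy $p_i=\Pr(\xi_i\in I_i)\le1-c_0$, where $c_0>0$. There is $c=c(c_0)>0$ such that, for all integers $s$ and $y\ge1$,*
$$\Pr\Bigl(\sum_i\xi_i=s\ \text{ and }\ \#\{i:\xi_i\in I_i\}\ge y\Bigr)\le(2y)^{-c}.$$

*Proof.* Let $\mu=\sum p_i$, which we may assume is positive. We have
$$1-\max_s\Pr(\xi_i=s)\ge\min(p_i,1-p_i)\ge c_0p_i,\qquad 1-p_i\ge e^{-p_i/c_0}.$$
Kolmogorov–Rogozin, Markov's inequality, and independence therefore bound the probability by, respectively,
$$\frac{A_0}{\sqrt{c_0\mu}},\qquad \frac{\mu}{y},\qquad 1-e^{-\mu/c_0}.$$
The first two give the bound $(A_0^2/(c_0y))^{1/3}$. The first and third give a bound below one that depends only on $c_0$. Together these prove the claim. □

**Cells.** To *expose* a vertex is to reveal all pairs containing it. After any adaptive sequence of exposures in an independent-edge model, the unrevealed pairs keep their original independent laws.

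Given an exposed set $W$ and a start $v\notin W$, grow a *cell* by breadth-first search in $G^\circ-W$. Its layers are $C_0=\{v\},C_1,\ldots,C_r$. Stop at the first full layer for which the total size is at least $\rho$. The search fails if it dies out earlier. A completed cell has $r<\rho$ and at most $(\Delta+1)\rho$ vertices.

We grow the cell in stages. Stage $0$ exposes $v$, and stage $j\ge1$ exposes all unexposed $G$-neighbors of $C_{j-1}$. Every low vertex newly exposed in stage $j$ belongs to $C_j$.

The cell is *fresh* if none of its vertices was exposed before it started. Its *signature* is the sequence of pairs
$$m_j=|C_j|,\qquad s_j=\sum_{v\in C_j}\deg_G(v)\qquad(0\le j\le r).$$

**Lemma 3.** *Suppose the edges are independent with probabilities at most $1-\delta$. There is $c'=c'(\delta,\Delta)>0$ such that, for large $\rho$ and conditionally on any exposure history, the probability that a cell is completed, is fresh, and has a prescribed signature is at most $q=\exp(-c'\ln^2\rho)$.*

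*Proof.* Let $F_j$ be the set newly exposed in stage $j<r$. It is determined by the earlier stages. First reveal the pairs inside $F_j$. For $v\in F_j$, let $d_v$ count its edges known so far, and let $X_v$ count its edges to unexposed vertices outside $F_j$. The variables $X_v$ are conditionally independent.

Set $\xi_v=d_v+X_v$ if this is at most $\Delta$, and $\xi_v=0$ otherwise. Let $I_v$ be the set of integers in $(d_v,\Delta]$. Then $\xi_v\in I_v$ exactly when $v$ is low and $X_v\ge1$.

If $\mathbb EX_v\ge2\Delta+8$, Chebyshev's inequality gives $\Pr(X_v\le\Delta)\le1/2$. Otherwise $\Pr(X_v=0)\ge e^{-(2\Delta+8)/\delta}$. So Lemma 2 applies with $c_0=e^{-(2\Delta+8)/\delta}$.

Suppose the cell is fresh and has the prescribed signature. Then $C_j$ is exactly the set of low vertices in $F_j$, so $\sum_v\xi_v=s_j$. The vertices of $C_{j+1}$ are still unexposed after stage $j$, so at least $\lceil m_{j+1}/\Delta\rceil$ vertices satisfy $\xi_v\in I_v$. Multiplying the conditional bounds over the stages gives probability at most
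$$\prod_{j=1}^{r}\bigl(2\lceil m_j/\Delta\rceil\bigr)^{-c}.$$

Any possible signature has $m_0=1$, $1\le m_{j+1}\le\Delta m_j$, and $\sum m_j\ge\rho$. If all $m_j<\sqrt\rho$, then $r\ge\sqrt\rho-1$. Otherwise, working backward from a layer of size at least $\sqrt\rho$, at least $\lfloor\ln\rho/(4\ln\Delta)\rfloor$ layers satisfy $m_j/\Delta\ge\rho^{1/4}$. Both cases give the claimed bound. □

***Proof of Theorem 3*:** All estimates are uniform, so we may condition on the mixture and assume independent edges. Put $M=\Delta(\Delta+1)\rho$. This bounds both the size of a cell and the number of its neighbors. Fix $\rho$ large enough that Lemma 3 applies and $8M^2q\le1/2$. Put $\ell=3\rho+2$.

*Step 1: scripts.* A *script of length $\nu$* describes two sequences of $\nu$ cells. Each cell avoids the earlier cells of its own sequence. The script specifies:

- a start vertex for the first sequence;
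- parent indices $p_2\le\cdots\le p_\nu$ with $p_i<i$, used for both sequences;
- for each $i\ge2$ and each sequence, an index in $[M]$ selecting the start of cell $i$ among the neighbors of cell $p_i$;
- the start of the second sequence;
- a set of flagged indices in $[\nu]$.

In a *direct* script, the second start is a named vertex and there are no flags. In a *pointer* script, it is the end of a walk of length at most $\ell$ in $G^\circ$ from a vertex of the first sequence. The walk is specified by indices, in at most $\nu Mb(\ell)$ ways, and at most $\ell+1$ flags are allowed.

To run a script, grow the first sequence, expose the walk if there is one, and then grow the second sequence. The script *succeeds* if all instructions are valid, all cells are completed, and each unflagged second cell is fresh and has the signature of the corresponding first cell.

By Lemma 3, a script with $f$ flags succeeds with probability at most $q^{\nu-f}$. Once the two starts are specified, there are at most $4^\nu M^{2\nu}2^\nu$ scripts. Hence the expected numbers of successful direct and pointer scripts of length $\nu$ are at most, respectively,
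$$n^22^{-\nu}\qquad\text{and}\qquad n\,\nu Mb(\ell)\,q^{-\ell-1}2^{-\nu}.\tag{4}$$

*Step 2: split patches give successful scripts.* Let $(S,\varphi)$ be split with $|S|\ge\rho$, and choose any $v_1\in S$. Grow the first cell from $v_1$.

Call a vertex of $S$ outside the current cells *eligible* if it is adjacent to a cell and its component in $G^\circ[S\setminus\text{cells}]$ has at least $\rho$ vertices. Repeatedly grow a cell from an eligible vertex adjacent to the earliest possible cell. No search fails. The remaining components only shrink, so the parent indices are nondecreasing.

Suppose this ends with $\nu$ cells. Since $S$ is connected, each remaining component is adjacent to a cell, and therefore has fewer than $\rho$ vertices. There are at most $\nu M$ such components. Thus
$$\nu\ge\frac{|S|}{2M\rho},\quad\text{and every vertex of }S\text{ is within distance }\rho\text{ of the cells}.\tag{5}$$

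Each cell starts in $S$ and has depth less than $\rho$. Therefore $\varphi$ maps these cells to the cells grown from the images of their starts, and preserves their signatures. The two sequences are disjoint because the patch is split. Growing cells exposes no low vertex outside those cells. So all second cells are fresh, and a direct script succeeds.

Call a split patch *anchored* if $\mathrm{dist}(S,\varphi(S))\le2\rho+2$. For such a patch, choose $v_1$ with $\mathrm{dist}(\varphi(v_1),S)\le2\rho+2$. By (5), a walk of length at most $\ell$ leads from the first cells to $\varphi(v_1)$. Flag the at most $\ell+1$ second cells that meet it. This gives a successful pointer script.

*Step 3: counting.* Set $L=\lceil6M\rho\log n\rceil$. By (4) and (5), a split patch of size at least $L$ exists with probability at most $2/n$.

For $j\ge\rho$, let $Z_j$ be the set of users lying in $S$ for some anchored patch of size at least $j$. By (5), one successful script of length $\nu$ accounts for at most $\nu Mb(\rho)$ such users. So $\mathbb E|Z_j|\le\gamma_jn$, where
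$$\gamma_j=b(\rho)b(\ell)q^{-\ell-1}\sum_{\nu\ge j/(2M\rho)}(\nu M)^22^{-\nu}\longrightarrow0.$$
Fix $j$ with $\gamma_j\le\varepsilon/3$, and set $R=2j+2\rho$.

We show that $|Z_j|\le\varepsilon n$ a.a.s. For fixed $j'>j$, let $Y$ count the users in anchored patches with $j\le|S|<j'$. Whether a user is counted depends on a labeled ball of bounded radius in $G^\circ$. Flipping one pair therefore changes $Y$ by $O(1)$. It has no effect unless one endpoint has degree at most $\Delta+1$ when that edge is present.

The Efron–Stein inequality [23] gives $\operatorname{Var}Y\le\sum_e p_e(1-p_e)\mathbb E(\nabla_eY)^2$, where $p_e$ is the probability of edge $e$ and $\nabla_eY$ is the effect of flipping it. Hence
$$\operatorname{Var}Y\le O(1)\cdot\mathbb E\#\{\text{edges with an endpoint of degree at most }\Delta+1\}=O(n).$$
Since $|Z_j|\le Y+|Z_{j'}|$, Chebyshev's and Markov's inequalities give
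$$\Pr(|Z_j|>\varepsilon n)\le O_{j'}(1/n)+3\gamma_{j'}/\varepsilon.$$
Let $n\to\infty$ and then $j'\to\infty$.

*Step 4: regularity.* Suppose a patch contains $u$, has $\mathrm{dist}(u,\varphi(u))>R$, and is not split. Build its set from $\{u\}$ by adding adjacent vertices one at a time. The first restriction is split. Let $S'$ be the last split one.

Adding a vertex reduces the distance between the set and its image by at most two, so the restriction to $S'$ is anchored. Moreover,
$$R<\mathrm{dist}(u,\varphi(u))\le2(|S'|-1)+2\rho+2.$$
Thus $|S'|>j$ and $u\in Z_j$. When there is no split patch of size at least $L$, every user outside $Z_j$ is therefore regular. □

***Proof of Lemma 1*:** Start from $z(\{u\},\varphi,\emptyset)$. Expand repeatedly by (1), always using the least vertex of $\partial S\setminus X$, until $X=\partial S$ or $|S|=L$. Every patch of size less than $L$ extending $(\{u\},\varphi)$ contributes its weight exactly once, along the unique branch consistent with it. All other final terms belong to patches of size $L$. This proves (a). Summing (a) and using (2) gives the first inequality in (b).

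For a neighbor $v$ of $u$, start the same expansion from $z(\{u\},\varphi,\{v\})$. It shows that the patches with $u\in S$ and $v\notin S$ have total weight at most $\sum_\varphi z(\{u\},\varphi,\{v\})$. Sum over ordered adjacent pairs and use (3). □

***Proof of Theorem 2(i)*:** The program is unchanged by renaming pseudonyms, so take $\pi$ to be the identity. Write $A=G^u$ and $B=G^a$.

*Step 1: a feasible solution.* Call a vertex *unchanged* if it has the same label and the same neighbors in $G^\circ,A^\circ,B^\circ$. Edited edges have at most $4t$ endpoints. Every other changed vertex is adjacent to one of these endpoints in one of the three truncated graphs. So at most $4t(3\Delta+1)$ vertices are changed.

Call a vertex *clean* if all vertices within distance $\rho$ of it in $G^\circ$ are unchanged. The number of unclean vertices is at most
$$m=4t(3\Delta+1)b(\rho),\qquad\text{and}\qquad\beta=3(\Delta+1)m.$$

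Set $z^*(S,\varphi,X)=1$ if $S$ consists of clean vertices, $\varphi$ is the identity, and $X$ contains no clean vertex. Set all other variables to zero. Then (1) and (2) hold, and the cost is at most $m+\Delta m=\beta/3$.

*Step 2: the attack locates at least the optimum.* Let $z$ be the attack's solution and $J$ the number of located users. Put $\alpha=1/(2k)$, and consider the feasible mixture $(1-\alpha)z+\alpha z^*$.

If $u$ is not located, its diagonal entry in the mixture is below $1/k$ and contributes zero to $\Phi$. Apply convexity to every other entry. Since $z^*$ has no off-diagonal mass, optimality gives
$$\Phi(z)\le\Phi\bigl((1-\alpha)z+\alpha z^*\bigr)\le(1-\alpha)\Phi(z)+\alpha J.$$
Thus $J\ge\Phi(z)$. By (2), each list has size at most $2k=O(K)$.

*Step 3: transfer to $G$.* Call a patch clean if both $S$ and $\varphi(S)$ consist of clean vertices. The clean patches from $A$ to $B$ are exactly the clean patches from $G$ to itself, with the same boundaries. For such a patch, let
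$$Y(S,\varphi)=\{v\in\partial S:\ v\text{ or }\varphi(v)\text{ is unclean}\},$$
$$z'(S,\varphi,X)=z\bigl(S,\varphi,X\setminus Y(S,\varphi)\bigr).$$
Set $z'=0$ on all other patches from $G$ to itself.

We check (1) for $z'$. For an unclean patch, all terms vanish. For a clean patch and $v\in Y(S,\varphi)$, all extensions to $v$ are unclean and the two remaining terms agree. If $v\notin Y(S,\varphi)$, all these extensions are clean, and the constraint is (1) for $z$ with $X\setminus Y(S,\varphi)$.

The new matrix satisfies $x'\le x$, so (2) holds and $\Phi(z')\le\Phi(z)$. By (2), its total mass falls by at most $2m$.

The last sum in (3) increases only through terms $z(\{u\},\varphi,\emptyset)$ for which a neighbor $v$ or its image is unclean. The row bounds limit the first kind to $\Delta m$, and the column bounds limit the second to $\Delta m$. The new cost is therefore at most $\beta/3+2m+2\Delta m=\beta$. Hence
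$$J\ge\Phi(z)\ge\Phi(z')\ge Q_G(K,t).\qquad\square$$

***Proof of Theorem 2(ii)*:** Assume the conclusion of Theorem 3, which does not depend on $K$ or $t$. As in Theorem 1, reveal $\psi=\pi\sigma^{-1}$. The attacker must then list $\sigma(u)$ from the values of $\sigma$ on the seeds.

If $\beta>\varepsilon n$, the uniform permutation makes at most $\Delta n+2h(G)\le\Delta\beta/\varepsilon+2h(G)$ edits. At most $\Lambda+K\le\eta n$ users are located in expectation, for large $C$. From now on assume $\beta\le\varepsilon n$, and write $Q=Q_G(K,t)$.

*Step 1: the budget.* Exchanging a split patch with its image preserves every edge of $G^\circ$ except possibly those leaving the two sets. Since $e(\varphi(S))=e(S)$, its edge difference is at most $4e(S)$. Edge difference is subadditive under composition, so Lemma 1 gives
$$\mathbb E\,\mathrm{ed}(G^\circ,\sigma(G^\circ))\le4T\beta.$$
The final reset therefore occurs with probability at most $\varepsilon$. The output always has at most $4T\beta/\varepsilon+2h(G)$ edits. We analyze the process without the reset, which changes any attack's expected success by at most $\varepsilon n$.

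*Step 2: positions that mix slowly.* Call a pair $(v,a)$ *light* if $x(v,a)\le1/k_0$. Let $H(v)$ be the mass of the other entries in row $v$, and let $r(v)$ be the row sum. At most $k_0$ entries per row are not light, so
$$\sum_vH(v)\le Q+nk_0/k=Q+\varepsilon n.$$

Let $\lambda(v)$ be the total weight of split patches with $v\in S$ and $(v,\varphi(v))$ light. Light entries within distance $R$ of $v$ have total mass at most $b(R)/k_0\le\varepsilon$. If $v$ is regular, Lemma 1(a) shows that the remaining light entries have mass at most $\lambda(v)$. Hence, for regular $v$,
$$1\le(1-r(v))+H(v)+\varepsilon+\lambda(v).$$
Let $U=\{v:\lambda(v)<\varepsilon\}$. Sum over its regular members, and use $\sum_v(1-r(v))\le\beta$. Adding the irregular users gives
$$|U|\le Q+5\varepsilon n.$$

*Step 3: users that never make a light jump.* A user makes a *light jump* when it moves from $v\in S$ to $\varphi(v)$ and $(v,\varphi(v))$ is light. At position $v$, this has probability $\lambda(v)/n$ per step.

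Let $a_i$ be the expected number of users with no light jump in the first $i$ steps. At most $|U|$ users occupy $U$ at any time, so
$$a_{i+1}\le a_i-\frac{\varepsilon}{n}(a_i-|U|).$$
It follows that $a_{Tn}\le|U|+ne^{-\varepsilon T}\le Q+6\varepsilon n$.

*Step 4: light jumps that also move a seed.* Given the entire sequence of swaps, the seed positions at any fixed step form a uniform $\Lambda$-set. A swap therefore moves a seed with probability at most $2L\Lambda/n$. By Lemma 1(b), the expected total size of the selected sets is at most $Tn$. So the expected number of light jumps in steps that move a seed is at most $2TL\Lambda$. This is at most $\varepsilon n$ for large $C$.

*Step 5: the other light jumps.* Fix a user $u$ and a step $i$. Condition on $\psi$, the seed set, the attack's coins, and all steps except $i$. This fixes the position $v$ of $u$ before step $i$, and the permutation applied after it.

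All outcomes of step $i$ that move no seed give the attacker the same view, and hence the same list for $u$. At most $K$ positions immediately after step $i$ lead into that list. By Lemma 1(a), a light jump from $v$ to any specified position has probability at most $1/(nk_0)$.

Sum over the $n$ users and $Tn$ steps. The expected number of located users having a light jump in a step that moves no seed is at most $nTK/k_0\le\varepsilon n$.

Steps 1, 3, 4, and 5 bound the expected number located by $Q+9\varepsilon n\le Q+\eta n$. □

***Proof of Theorem 4*:** (i) If $\beta>\varepsilon n$, a budget of $Ct$ deletes every edge of $G^\circ$, and the claim is immediate. Otherwise, assume the conclusion of Theorem 3 and take an optimal solution of $\mathrm{LP}(G,G,\beta)$. Let $\omega(u)$ be the total weight of patches containing $u$.

If $u$ is regular and $\omega(u)<\varepsilon$, Lemma 1(a) shows that row $u$ has mass less than $\varepsilon$ beyond distance $R$. Its contribution to $\Phi$ is at least
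$$r(u)-\varepsilon-b(R)/k\ge r(u)-2\varepsilon.$$
Consequently, at most $Q_G(K,t)+4\varepsilon n$ users have $\omega(u)<\varepsilon$.

Make $Tn$ independent draws, now choosing among all patches with probabilities $w(S,\varphi)/n$. Delete the edges leaving each selected set. The expected number deleted is at most $T\beta$. A user with $\omega(u)\ge\varepsilon$ lies in no selected set with probability at most $\varepsilon$.

By Markov's inequality, some outcome deletes at most $3T\beta$ edges and misses at most $3\varepsilon n$ such users. Every user in a selected set then has a component of size less than $L$. Thus $P_G(3T\beta,L)\le Q_G(K,t)+7\varepsilon n$.

(ii) Put $\ell=\lfloor\log n/(5\Delta\log\log n)\rfloor$. Delete all hub edges and an optimal set for $P_G(t,\ell)$. Components of size at most $\ell$ have at most $\ell(\ell+1)^{\Delta\ell}\le n^{1/4}$ isomorphism types for large $n$.

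Those containing seeds hold at most $\Lambda\ell=o(n)$ users. Among the unseeded ones, types with fewer than $n^{2/3}$ copies hold at most $n^{11/12}\ell=o(n)$ users.

Every other user in a small component has an orbit of size at least $n^{2/3}$ under the automorphisms of $G^a$ that fix all seeds. Given the attacker's view, its pseudonym is uniform on the image of that orbit. A list of size $\sqrt n$ succeeds with probability at most $n^{-1/6}$. □

***Proof of Corollary 1*:** Let $\Delta\ge2$ bound the degrees, so that $h(G)=0$ throughout the class.

(i) Cut a member into pieces of size at most $\log n$. Then cut again every piece with more than $\log\log n$ vertices. The pieces belong to $\mathcal C$, so the total cost is $o(n)$ and all final pieces have size at most $\log\log n$. Apply Theorem 4(ii).

(ii) There is $\gamma\in(0,1)$ such that, for every $C$, infinitely many members $H$ cannot be cut into pieces of size at most $C\log n$ with $\gamma n$ deletions. Otherwise, cutting twice would show that $\mathcal C$ is breakable.

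Set $\delta=\eta=\gamma/(4\Delta)$, and take $C$ from Theorem 4. Delete each edge of such an $H$ with probability $\delta$. For large $n$, some resulting $G\in\mathcal C$ loses at most $\gamma n/4$ edges and satisfies Theorem 4(i).

We have $P_G(\gamma n/4,C\log n)\ge\gamma n/(2\Delta)$. If not, isolating the users left in large components would cut $H$ with at most $\gamma n$ deletions. Therefore
$$Q_G\bigl(1,\lfloor\gamma n/(4C)\rfloor\bigr)\ge\frac{\gamma n}{4\Delta},$$
and Theorem 2(i) applies. □

***Proof of Corollary 2*:** (i) Take $\Delta=4$, $\eta=1/200$, and $\ell=C\log n$. Ignore the $o(n)$ users within distance $4\ell$ of the border.

Call a circuit of the dual lattice *weak* if its length is at most $4\ell$ and at least half of the grid edges it crosses were deleted in sampling. At most $j3^j$ circuits of length $j$ surround a given user. So that user is surrounded by a weak circuit with probability at most
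$$\sum_{j\ge4}j(6\sqrt\delta)^j<10^{-4}.$$
Each such event is independent of all but $O(\log^2n)$ others. By Chebyshev's inequality, a.a.s. at most $n/1000$ users are surrounded by weak circuits.

Now delete any further edge set $F$. Consider a component $S$ of size at most $\ell$ containing a user not yet excluded. Its outer dual circuit has length between $4\sqrt{|S|}$ and $4|S|$, and is not weak. Hence at least $2\sqrt{|S|}\ge2|S|/\sqrt\ell$ edges of $F$ leave $S$.

Each edge is counted at most twice, so these components contain at most $|F|\sqrt\ell$ users. Thus
$$P_G(Ct,\ell)\ge0.999n-Ct\sqrt\ell-o(n).$$
Theorems 4(i) and 2(i) give the claim for small enough $c_1$.

(ii) Cut the grid into rectangles with sides at most $s=\lfloor\sqrt{\log n}/4\rfloor$. This deletes at most $2n/s$ edges. The components have at most $s^22^{2s^2}\le n^{1/4}$ isomorphism types.

The proof of Theorem 4(ii) now gives $o(n)$ located users outside the seeded components. With $\Lambda$ seeds, those components contain at most $\Lambda s^2$ users. This proves
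$$D_G\bigl(\sqrt n,\,c_2n/\sqrt{\log n},\,\Lambda\bigr)\le\frac{\Lambda\log n}{16}+o(n).$$

This bound requires a narrower statement than the one displayed in Corollary 2(ii): **the conclusion $o(n)$ is proved for $\Lambda=o(n/\log n)$ seeds.** For $\Lambda=n/\log n$, the proved bound is $n/16+o(n)$. The cost $\Theta(n/\sqrt{\log n})$ and all other results are unaffected. □
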